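\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Peano's theorem without anticipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when Peano's existence theorem holds for adapted processes. Fix a dimension, a concave modulus of continuity and a filtration on a separable probability space. All bounded continuous adapted vector fields with that modulus have adapted integral curves from a given point if and only if the dimension is one, the modulus satisfies Osgood's uniqueness condition, or no stopping time is immediately followed by atomless noise. An equation with additive Brownian noise has a strong solution for every bounded continuous time-dependent drift if and only if the noise is zero or nondegenerate. In a Brownian filtration, every non-Osgood modulus admits a divergence-free planar field with no adapted integral curve on any time interval. The first result also characterizes the existence of equilibria in a class of optimal stopping games.
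\end{abstract}

\section{Introduction}

On a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},P)$ with the usual hypotheses, we look for an adapted process $X$ such that, almost surely,
\begin{equation}\label{ode}\tag{ODE}
\dot X_t=b_t(X_t),\qquad X_0=0.
\end{equation}
Here $b$ is a {\em vector field} on $\reals^d$, by which we mean a bounded function $b:\reals_+\times\Omega\times\reals^d\to\reals^d$ that is continuous in $(t,x)$ and adapted for each $x$. Peano's theorem gives a solution for every $\omega$. The question is whether one can choose among the solutions without knowing the future.

We are led to this question by optimal stopping. Pennanen and Perkki\"o~\cite{pp} obtain optimal stopping times on an arbitrary filtered space from the weak compactness of the set of randomized stopping times. One would like the same set to yield equilibria when the rewards depend on the stopping decisions of others. In a simple game of this kind, the equilibria turn out to be exactly the adapted solutions of an equation of the form \eqref{ode}.

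Compactness does give a solution of \eqref{ode} on an extension of the probability space; see Jacod and M\'emin~\cite{jm}. The familiar equations with no solution on the original space involve irregularities that \eqref{ode} does not allow. The drift of Tsirelson~\cite{ts} is discontinuous and path dependent. The examples of Barlow~\cite{ba}, Le Jan and Raimond~\cite{lr} and Cox and Robinson~\cite{cr} have irregular diffusion coefficients, and those of Shaposhnikov and Wresch~\cite{sw} have unbounded drifts. We know of no earlier counterexample for \eqref{ode}.

A {\em modulus} is a continuous concave nondecreasing function $\rho:\reals_+\to\reals_+$ that vanishes exactly at the origin. We say that $b$ {\em has modulus} $\rho$ if $|b_t(x)-b_t(y)|\le\rho(|x-y|)$ for all $t,\omega,x,y$. Osgood's theorem (see \cite[Chapter~III]{ha}) says that the solution of \eqref{ode} is then unique if
\begin{equation}\label{osg}\tag{O}
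\int_0^1\frac{dr}{\rho(r)}=\infty.
\end{equation}
We call a stopping time $\sigma$ {\em active} if $P(\sigma<\infty)>0$ and there is no pair of a time $s$ and a nonnull event $D\subset\{\sigma<s\}$ such that every set in $\F_s$ agrees on $D$ with a set in $\F_\sigma$. Time zero is active in a Brownian filtration, while a Poisson filtration has no active times.

Our main result, Theorem~\ref{thm:main}, assumes that $L^1(P)$ is separable. It says that \eqref{ode} has an adapted solution for every vector field with modulus $\rho$ if and only if $d=1$, \eqref{osg} holds or there are no active times. For a Brownian filtration and $d\ge2$, a modulus thus guarantees existence only if it guarantees uniqueness. In particular, H\"older continuity of all orders below one is not enough.

Two further results concern Brownian filtrations. By Theorem~\ref{thm:sde}, the equation $dX_t=b(t,X_t)dt+\Sigma dW_t$ with a constant matrix $\Sigma$ has a strong solution for all bounded continuous deterministic drifts with modulus $\rho$ if and only if $\Sigma=0$, $\Sigma$ has rank $d$ or \eqref{osg} holds. Degenerate noise can therefore destroy the solvability of an ordinary differential equation. When $d\ge2$ and \eqref{osg} fails, Theorem~\ref{thm:nowhere} gives a divergence-free vector field with modulus $\rho$ that no adapted process follows on any time interval, wherever it starts.

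The solution set of \eqref{ode} is connected for each $\omega$, so one cannot simply prescribe two solutions between which no adapted choice is possible. In Sections~\ref{sec:general} and~\ref{sec:additive}, we arrange that an adapted solution almost surely misses the intermediate trajectories, and is then forced to solve a discrete equation of Tsirelson's type. Section~\ref{sec:incompressible} is based instead on the separation of nearby trajectories. The last section returns to optimal stopping.

\section{Solvable cases}

This section gives the sufficient conditions. They do not require separability.

\begin{theorem}\label{thm:exist}
Let $b$ be a vector field on $\reals^d$ with modulus $\rho$. Then \eqref{ode} has an adapted solution in each of the following cases:
\begin{enumerate}
\item[(a)] $d=1$,
\item[(b)] $\rho$ satisfies \eqref{osg},
\item[(c)] there are no active stopping times.
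\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), the Lipschitz vector fields $b^n_t(x):=\sup_y\{b_t(y)-n|x-y|\}$ decrease to $b$, locally uniformly for each $\omega$. The corresponding solutions are adapted by Picard iteration, and they decrease by comparison. Their limit solves \eqref{ode}. In case (b), the Euler polygons are adapted, and they converge for each $\omega$ by uniqueness and the Arzel\`a--Ascoli theorem.

In case (c), consider the pairs $(\sigma,X)$, modulo null sets, where $\sigma$ is a stopping time and $X$ is a continuous adapted process that solves \eqref{ode} up to $\sigma$ and is constant afterwards. Order them by extension. Since $Ee^{-\sigma}$ is strictly monotone, every chain has a cofinal sequence, whose limit is an upper bound. Zorn's lemma gives a maximal pair $(\sigma,X)$.

Suppose that $P(\sigma<\infty)>0$, and let $s$ and $D$ witness that $\sigma$ is not active. The restriction of $b$ to $[0,s]$ is an $\F_s$-measurable element of the Polish space of continuous functions on $[0,s]\times\reals^d$ bounded by $\sup|b|$. It thus agrees on $D$ with an $\F_\sigma$-measurable element $\bar b$ of the same space. On $\{\sigma<s\}$, Peano's theorem and measurable selection give an $\F_\sigma$-measurable solution of $\dot Y_t=\bar b_t(Y_t)$ on $[\sigma,s]$ with $Y_\sigma=X_\sigma$. Let
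\[
\tau:=s\wedge\inf\{t\in[\sigma,s]\mid b_t\ne\bar b_t\}
\]
on $\{\sigma<s\}$ and $\tau:=\sigma$ elsewhere. This is a stopping time that equals $s$ on $D$. Continuing $X$ by $Y$ up to $\tau$ contradicts maximality.
\end{proof}

Cases (a) and (b) are classical. Case (c) covers discrete-time filtrations and those generated by nonexplosive marked point processes. The filtration of a L\'evy process satisfies (c) exactly when the process is compound Poisson with drift. Indeed, in all other cases its laws at positive times are atomless \cite[Theorem~27.4]{sa}, so time zero is active.

\section{General filtrations}\label{sec:general}

This section proves the converse of Theorem~\ref{thm:exist}. We begin with deterministic tools that are used in all our constructions. Let $\rho$ be a modulus that violates \eqref{osg}, so that
\[
\theta(\ell):=\int_0^\ell\frac{dr}{\rho(r)}
\]
is finite and tends to zero with $\ell$. Note that $\ell/\rho(\ell)\le\theta(\ell)$. Positive multiples of $\rho$ also violate \eqref{osg}, so it suffices to construct counterexamples with modulus $2\rho$. By concavity, a function has modulus $2\rho$ if it is bounded by $\rho(\ell)$ and Lipschitz with constant $\rho(\ell)/\ell$.

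To {\em run} a function $g:\reals^d\to\reals^d$ {\em for time} $\lambda$ during an interval $I$ of length at least $2\lambda$ means to set $b_t=\chi(t)g$ on $I$, where $\chi$ is the symmetric tent function on $I$ with integral $\lambda$. We have $0\le\chi\le1$, and the integral curves of $b$ on $I$ are time changes of those of $g$ on $[0,\lambda]$. The projection of $\mathbb C$ onto the closed unit disc is denoted by $p$.

The function
\[
g_\ell(x):=\sgn(x)\,\rho\big(\min\{|x|,(\ell-|x|)^+\}\big),\qquad x\in\reals,
\]
extracts the sign of an arbitrarily small number in a time that does not depend on the number.

\begin{lemma}\label{lem:amp}
The function $g_\ell$ is bounded by $\rho(\ell/2)$ and has modulus $2\rho$. Every solution of $\dot x=g_\ell(x)$ with $|x_0|\le\ell$ stays in $[-\ell,\ell]$ and, if $x_0\ne0$, equals $\ell\sgn x_0$ at time $2\theta(\ell)$. Every solution of $\dot x=-g_{2\ell}(x)$ with $|x_0|\le\ell$ vanishes at time $\theta(\ell)$.
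\end{lemma}

\begin{proof}
The first claim follows from the monotonicity and subadditivity of $\rho$. Along a solution of $\dot x=g_\ell(x)$, the absolute value is nondecreasing. It cannot pass $\ell$ since $g_\ell$ vanishes beyond that point, and crossing $(0,\ell)$ takes time $2\theta(\ell/2)$. In the last equation, $|x|$ is nonincreasing, and it decreases at rate $\rho(|x|)$ while it is positive.
\end{proof}

We write $E_t$ for the conditional expectation given $\F_t$, and call a random variable with values in $\{-1,1\}$ a {\em sign}. The next lemma is a case of the conditional Lyapunov theorem; see Dynkin and Evstigneev~\cite{de}. We prove it by the extreme point argument of Lindenstrauss~\cite{li}.

\begin{lemma}\label{lem:bal}
If time zero is active, then for every $t>0$ and every integrable $\reals^2$-valued $Y$, there is an $\F_t$-measurable sign $\eta$ with $E_0[\eta Y]=0$.
\end{lemma}

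\begin{proof}
The set $\{\eta\in L^\infty(\F_t)\mid |\eta|\le1,\ E_0[\eta Y]=0\}$ is nonempty, convex and weak$^*$ compact, so it has an extreme point $\eta$. Suppose that $D:=\{|\eta|\le1-\eps\}$ is nonnull for some $\eps>0$.

There is an $\F_t$-measurable $A\subset D$ such that $E_0\one_A\,E_0\one_{D\setminus A}$ is not almost surely zero. Otherwise every such $A$ would agree on $D$ with $\{E_0\one_A>0\}\in\F_0$, and time zero would not be active. Splitting $(D\setminus A)\cap\{E_0\one_A>0\}$ in the same way, we get disjoint $\F_t$-measurable sets $A_1,A_2,A_3\subset D$ whose conditional probabilities are all positive on a common nonnull set. Choose an $\F_0$-measurable unit vector $\alpha\in\reals^3$ with $\sum_j\alpha_jE_0[\one_{A_j}Y]=0$. Then $h:=\sum_j\alpha_j\one_{A_j}$ is nonzero and $\eta\pm\eps h$ both belong to the set, which contradicts extremality.
\end{proof}

Equation \eqref{eq:ts} below is a discrete form of Tsirelson's equation; see Yor~\cite{yo}. A general filtration may well contain a solution of it even if the $\eta_n$ are independent and symmetric, so we choose them by diagonalization.

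\begin{lemma}\label{lem:signs}
Assume that $L^1(P)$ is separable and that time zero is active. There are times $t_n>0$ with $t_0=1$ and $t_{n+1}\le t_n/2$, and $\F_{t_n/2}$-measurable signs $\eta_n$ with $E|E_{t_{n+1}}\eta_n|\le2^{-n}$, such that no sequence of $\F_{t_n}$-measurable signs $a_n$ satisfies
\begin{equation}\label{eq:ts}
a_n=\eta_na_{n+1}\quad\text{a.s.},\qquad n=0,1,\dots.
\end{equation}
\end{lemma}

\begin{proof}
Let $(Y_n)$ be dense in $L^1(P)$. Given $t_n$ and $\eta_0,\dots,\eta_{n-1}$, Lemma~\ref{lem:bal} yields an $\F_{t_n/2}$-measurable sign $\eta_n$ with
\[
E_0\eta_n=E_0[Y_n\eta_0\cdots\eta_n]=0.
\]
By backward martingale convergence and the right-continuity of the filtration, there is a $t_{n+1}\in(0,t_n/2]$ for which both $E_{t_{n+1}}\eta_n$ and $E_{t_{n+1}}[Y_n\eta_0\cdots\eta_n]$ have $L^1$-norm at most $2^{-n}$.

A solution of \eqref{eq:ts} would satisfy $a_0\eta_0\cdots\eta_n=a_{n+1}$, and hence
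\[
1=E\big|E_{t_{n+1}}[a_0\eta_0\cdots\eta_n]\big|\le E|a_0-Y_n|+2^{-n}
\]
for all $n$. This contradicts the density of $(Y_n)$.
\end{proof}

Lemmas~\ref{lem:amp} and~\ref{lem:signs} lead to the main result.

\begin{theorem}\label{thm:main}
Assume that $L^1(P)$ is separable, and let $\rho$ be any modulus. Then \eqref{ode} has an adapted solution for every vector field on $\reals^d$ with modulus $\rho$ if and only if one of the conditions (a)--(c) of Theorem~\ref{thm:exist} holds. If none holds, there are such a field and a finite $T$ for which \eqref{ode} has no adapted solution on $[0,T]$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exist}, only the last claim needs a proof. Assume first that time zero is active. Take $t_n$ and $\eta_n$ from Lemma~\ref{lem:signs}, and choose $\ell_n>0$ with
\[
\theta(\ell_n)\le t_n/48\quad\text{and}\quad\ell_{n+1}+\rho(\ell_{n+1})\le\ell_n/2.
\]
The field will involve only the first two coordinates, which we view as a complex number $z$. During the three thirds of $[t_n/2,t_n]$, run successively
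\begin{enumerate}
\item $\frac12(1-\eta_n)\rho(\ell_n)\,\ii\,p(z/\ell_n)$ for time $\pi\ell_n/\rho(\ell_n)$,
\item the real constant $\rho(\ell_n)$ for time $\ell_{n+1}/(2\rho(\ell_n))$,
\item $g_{\ell_n}(\re z)$ for time $2\theta(\ell_n)$.
\end{enumerate}
Each of these times is at most $t_n/12$, as required. Set $b=0$ outside these intervals. Then $b$ is adapted and has modulus $2\rho$. It is continuous also at $t=0$, since $|b_t|\le\rho(\ell_n)$ for $t\le t_n$.

Suppose that $X$ is an adapted solution on $[0,1]$, and let $x_n:=\re X_{t_n}$. We have $|X_{t_{n+1}}|\le\rho(\ell_{n+1})<\ell_n$, so the first step multiplies $X_{t_{n+1}}$ by $\eta_n$. After the second step, the real part is
\[
y_n:=\eta_nx_{n+1}+\ell_{n+1}/2\in(-\ell_n,\ell_n).
\]
By Lemma~\ref{lem:amp}, $x_n=\ell_n\sgn y_n$ outside the event $A_n:=\{y_n=0\}\in\F_{t_n}$. Outside $A_{n+1}$ we thus have $|x_{n+1}|=\ell_{n+1}$, so $y_n\ne0$ and
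\begin{equation}\label{eq:sgn}
\sgn x_n=\eta_n\sgn x_{n+1}.
\end{equation}
In particular, $A_n\subset A_{n+1}$. On $A_n$ we have $\eta_n\sgn x_{n+1}=-1$, so
\[
P(A_n)\le\tfrac12E\big[\one_{A_{n+1}}(1-\eta_n\sgn x_{n+1})\big]\le\tfrac12P(A_{n+1})+2^{-n-1}.
\]
The limit of the nondecreasing sequence $P(A_n)$ is therefore zero, and all the $A_n$ are null. By \eqref{eq:sgn}, the signs $a_n:=\sgn x_n$ solve \eqref{eq:ts}, contrary to Lemma~\ref{lem:signs}.

Now let $\sigma$ be any active time, and choose $N$ so that $G:=\{\sigma\le N\}$ is nonnull. Equip $G$ with $P(\cdot\mid G)$ and the trace of $(\F_{\sigma+t})_{t\ge0}$. Time zero is active in this space. Indeed, if $\F_{\sigma+t}$ and $\F_\sigma$ agreed on a nonnull $D\subset G$, then $\F_s$ and $\F_\sigma$ would agree on $D\cap\{\sigma<s<\sigma+t\}$, which is nonnull for some rational $s$.

Let $\hat b$ be the field constructed above on this space. Define $b_t:=\hat b_{(t-\sigma)^+}$ on $G$ and $b:=0$ elsewhere. Since $\hat b_0=0$ and $\one_{G\cap\{\sigma+r\le t\}}\hat b_r$ is $\F_t$-measurable for every $r$, approximating $(t-\sigma)^+$ from below on a grid shows that $b$ is adapted. If $X$ were an adapted solution for $b$ on $[0,N+1]$, then $X_{\sigma+\cdot}$ would be one for $\hat b$ on $[0,1]$.
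\end{proof}

Separability cannot simply be dropped. The adapted Loeb spaces of Keisler~\cite{ke} carry a Brownian motion, so time zero is active there, and yet equations with bounded continuous adapted coefficients can be solved on them.

\section{Additive noise}\label{sec:additive}

In this section and the next, $(\F_t)_{t\ge0}$ is the augmented filtration of an $m$-dimensional Brownian motion $W$, and $\F=\F_\infty$. We now let randomness enter only through an additive term,
\begin{equation}\label{sde}\tag{SDE}
dX_t=b(t,X_t)dt+\Sigma dW_t,\qquad X_0=0,
\end{equation}
where $b$ is deterministic and $\Sigma$ is a constant $d\times m$ matrix. Adapted solutions are called {\em strong}. Veretennikov~\cite{ve} proved that a strong solution exists for every bounded Borel $b$ when $\Sigma$ is the identity. The following shows that there is no such theorem for continuous drifts between his case and that of Peano.

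\begin{theorem}\label{thm:sde}
Let $\rho$ be a modulus. Equation \eqref{sde} has a strong solution for every bounded continuous $b$ with modulus $\rho$ if and only if $\Sigma=0$, $\Sigma$ has rank $d$, or $\rho$ satisfies \eqref{osg}. In all other cases, there is such a drift for which no strong solution exists on any interval $[0,T]$ with $T>0$.
\end{theorem}

\begin{proof}
The case $\Sigma=0$ is Peano's theorem. If $\Sigma$ has rank $d$, Veretennikov's theorem applies to $(\Sigma\Sigma^*)^{-1/2}X$. Under \eqref{osg}, Theorem~\ref{thm:exist} applies to the vector field $b(t,x+\Sigma W_t)$.

In the remaining case, an orthogonal change of coordinates makes the first row of $\Sigma$ zero and the second nonzero. The drift will involve only the first two coordinates, denoted by $(x,v)$. The second component $B$ of $\Sigma W$ is a nonzero multiple of a Brownian motion.

We choose $t_n$ and $\ell_n$ recursively, starting from $t_0=1$. Given $t_n$, divide $[t_n/2,t_n]$ into four quarters, and let $\Delta_n$ be the increment of $B$ over the third. Take $\ell_n$ so small that $\rho(\ell_n)\le1$, $\theta(\ell_n)\le t_n/32$, and the density of $\exp(\ii\Delta_n/\ell_n)$ with respect to the uniform law on the circle lies in $[1/2,3/2]$. Then take $t_{n+1}\in(0,t_n/2)$ with
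\begin{equation}\label{eq:small}
t_{n+1}+E|B_{t_{n+1}}|\le2^{-n-3}\ell_n.
\end{equation}
During the four quarters, run successively
\begin{enumerate}
\item $(g_{\ell_n}(x),0)$ for time $2\theta(\ell_n)$,
\item $(0,\rho(\ell_n)p(x/\ell_n))$ for time $\pi\ell_n/(2\rho(\ell_n))$,
\item $(-g_{2\ell_n}(x),0)$ for time $\theta(\ell_n)$,
\item $(\rho(\ell_n)\sin(v/\ell_n),0)$ for time $\theta(\ell_n)$,
\end{enumerate}
and set $b=0$ outside these intervals. The drift is continuous, bounded by one and has modulus $2\rho$. The four steps extract the sign of $x$, store it in $v$, erase $x$ and read the sign back through the noise.

Let $\chi_n$ be the tent function of the fourth step, and define
\[
\zeta_n:=\int\chi_n(s)\exp\big(\ii(B_s-B_{t_{n+1}})/\ell_n\big)\,ds.
\]
This is almost surely nonzero. Indeed, on the fourth quarter $[r,t_n]$ we can write $B_s-B_r=\beta_s+(s-r)\gamma$, where $\beta$ is a bridge and $\gamma$ is an independent nondegenerate Gaussian variable. Given $\beta$, the number $|\zeta_n|$ is the absolute value at $\gamma/\ell_n$ of the Fourier transform of $\chi_n\exp(\ii\beta/\ell_n)$. The transform is a nonzero entire function, so it has only countably many zeros.

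We have $\zeta_n=\exp(\ii\Delta_n/\ell_n)\tilde\zeta_n$, where $\tilde\zeta_n$ involves only increments outside the third quarter. The density of $\zeta_n/|\zeta_n|$ thus lies in $[1/2,3/2]$ as well. Consequently, $\eta_n:=\sgn\re\zeta_n$ is a sign with $|E\eta_n|\le1/2$. It is determined by the increments of $W$ on $[t_{n+1},t_n]$.

Suppose that there is a strong solution on $[0,t_N]$, and let $n\ge N$. By \eqref{eq:small}, $|x_{t_{n+1}}|<\ell_n$. By Lemma~\ref{lem:amp}, the value of $x$ after the first step is $\ell_nu_n$, where $|u_n|\le1$, and $u_n=\sgn x_{t_{n+1}}$ unless $x_{t_{n+1}}=0$. The second step adds $\pi\ell_nu_n/2$ to $v$ and the third brings $x$ to zero, so
\[
x_{t_n}=\rho(\ell_n)\im\big[\exp(\ii\pi u_n/2)\exp(\ii v_{t_{n+1}}/\ell_n)\,\zeta_n\big].
\]
As the solution is adapted, $\Delta_n$ is independent of $(u_n,v_{t_{n+1}},\tilde\zeta_n)$. Hence $x_{t_n}\ne0$ almost surely for every $n\ge N$. The signs $a_n:=\sgn x_{t_n}$ therefore satisfy $u_n=a_{n+1}$ and
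\[
a_n=a_{n+1}\sgn\re\big[\exp(\ii v_{t_{n+1}}/\ell_n)\,\zeta_n\big].
\]
A rotation by a fixed angle $\phi$ changes the sign of $\re\zeta_n$ with probability at most $3|\phi|/(2\pi)\le|\phi|/2$. Since $v_{t_{n+1}}$ is independent of $\zeta_n$, \eqref{eq:small} gives $P(a_n\ne\eta_na_{n+1})\le2^{-n-4}$. Summing over $n$, we get
\[
E|a_N-\eta_N\cdots\eta_na_{n+1}|\le1/4\qquad\text{for all }n\ge N.
\]

Let $\G_n$ be generated by the increments of $W$ after $t_n$. By independence,
\[
\big|E[\eta_N\cdots\eta_na_{n+1}\mid\G_n]\big|=|E\eta_n|\,|Ea_{n+1}|\le1/2,
\]
so $E|E[a_N\mid\G_n]|\le3/4$. But the $\G_n$ increase and generate $\F$ up to null sets, so $E[a_N\mid\G_n]\to a_N$ in $L^1$. This is impossible, as $|a_N|=1$.
\end{proof}

The last paragraph is Tsirelson's argument from \cite{ts}. Treating time as a coordinate gives an autonomous counterexample in $\reals^3$ with a bounded continuous drift. Existence theorems for degenerate noise, such as that of Chaudru de Raynal~\cite{ch}, ask the drift to transmit the noise to the remaining coordinates. Theorem~\ref{thm:sde} shows that no H\"older condition of order below one can replace such structural assumptions.

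\section{Incompressible fields}\label{sec:incompressible}

The fields above compress volume, and the obstruction sits at a single starting time. This section removes both features. Throughout, $\rho$ is a modulus that violates \eqref{osg}. We first construct a planar field that adapted processes cannot follow even approximately. A field is called {\em smooth} on a time interval if its spatial derivatives of each order are continuous there and bounded uniformly in $(t,\omega,x)$.

\begin{lemma}\label{lem:block}
Let $J=[s,s']$ with $0\le s<s'$, and let $\eps>0$. There is a divergence-free vector field $c$ on $\reals^2$ that vanishes outside $J$, is bounded by $\eps$, has modulus $\eps\rho$ and is smooth on compact intervals not containing $s$, together with times $t_n\downarrow s$ in $J$ and numbers $\eps_n>0$, such that the following holds. For every continuous adapted $(X_t)_{t\in J}$, the event that
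\begin{equation}\label{eq:approx}
\sup_{t\in[t_{n+1},t_n]}\Big|X_t-X_{t_{n+1}}-\int_{t_{n+1}}^tc_r(X_r)dr\Big|\le\eps_n
\end{equation}
for all $n\ge0$ is null.
\end{lemma}

\begin{proof}
After scaling $\rho$, it suffices to obtain the modulus $2\rho$. Let
\[
A:=64\pi,\quad\ell_n:=2^{-n}\ell_0,\quad\lambda_n:=\frac{A\ell_n}{\rho(\ell_n)},\quad t_n:=s+4\sum_{k\ge n}\lambda_k,\quad\eps_n:=\frac{4^{-n}\ell_n}{A+2}.
\]
Since $\sum_k\lambda_k\le2A\theta(\ell_0)$, we may choose $\ell_0$ so that $t_0<s'$ and $\rho(\ell_0)\le\eps$. Let $e_n$ be $(1,0)$ for odd $n$ and $(0,1)$ for even $n$. Let $\zeta_n$ be uniformly distributed on the unit disc of $\mathbb C$ and determined by the increments of $W$ on the first half of $[t_{n+1},t_n]$. During the second half, run the shear
\[
x\mapsto\rho(\ell_n)\re\big[\zeta_n\exp(\ii\,e_{n+1}\cdot x/\ell_n)\big]e_n
\]
for time $\lambda_n$. With $c=0$ at other times, the field has the required regularity.

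Given $X$, let $S_n\in\F_{t_n}$ be the event that \eqref{eq:approx} holds for all indices from $n$ on, and define
\[
u_n:=e_n\cdot X_{t_n},\qquad\hat u_n:=u_{n+2}+A\ell_n\re\big[\zeta_n\exp(\ii u_{n+1}/\ell_n)\big].
\]
On $S_n$, the coordinate $e_n\cdot X$ moves by at most $\eps_{n+1}$ during $[t_{n+2},t_{n+1}]$, while $e_{n+1}\cdot X$ stays within $\eps_n$ of $u_{n+1}$ during $[t_{n+1},t_n]$. Thus
\[
|u_n-\hat u_n|\le\eps_{n+1}+(A+1)\eps_n\le4^{-n}\ell_n\quad\text{on }S_n.
\]

Fix $N$, let $\tilde W$ be an independent copy of $W$ on a product space, and put $W':=W+\int\one_{[s,t_N]}\,d(\tilde W-W)$. Every random variable $\xi$ on the original space is a function of $W$, and we write $\xi'$ for the same function of $W'$. Then $\xi'\to\xi$ in probability as $N\to\infty$. This is clear for continuous functions of finitely many values of $W$, and it extends by approximation because $W'$ has the law of $W$. For $n\le N$, let
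\[
D_n:=\Big|\exp\Big(\ii\,\frac{u_n-u_n'}{2\ell_n}\Big)-1\Big|,\qquad\phi_n:=\frac{\hat u_n-\hat u_n'}{2\ell_n},\qquad\hat D_n:=|\exp(\ii\phi_n)-1|.
\]
We have $|D_n-\hat D_n|\le4^{-n}$ on $S_n\cap S_n'$. Let $G_{N+1}$ be the whole space and
\[
G_n:=G_{n+1}\cap S_n\cap S_n'\cap\{\hat D_n\ge2\cdot4^{-n}\}.
\]
Then $G_n$ is determined by $(W,\tilde W)$ up to $t_n$, and $D_n\ge\hat D_n/2\ge4^{-n}$ on $G_n$.

Condition on $(W,\tilde W)$ up to $t_{n+1}$ and, if $n=N$, also on $\zeta_N'$. We have $\zeta_n'=\zeta_n$ for $n<N$. By rotation invariance, $\phi_n$ is then distributed as a constant plus $w\re\zeta_n$, where $w=AD_{n+1}/2$ for $n<N$ and $w=A/2$ for $n=N$. If $w>0$, this law lives on an interval of length $2w$ and has density at most $1/w$. The set $\{\phi\mid|\exp(\ii\phi)-1|\le r\}$ has measure at most $\pi r$ in each period. The conditional probability of $\{\hat D_n\le r\}$ is thus at most $r(1+\pi/w)$, and the conditional expectation of $\hat D_n^{-1/2}$ is at most
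\[
\int_0^\infty\min\{1,(1+\pi/w)y^{-2}\}\,dy=2\sqrt{1+\pi/w}\le2+2\sqrt{\pi/w}.
\]
For $n<N$, we have $w\ge16\pi\hat D_{n+1}$ on $G_{n+1}$. The numbers $\mu_n:=E[\one_{G_{n+1}}\hat D_n^{-1/2}]$ therefore satisfy $\mu_N\le4$ and $\mu_n\le2+\mu_{n+1}/2$, so they are all at most $4$.

By Markov's inequality, $P(G_{k+1}\cap\{\hat D_k<2\cdot4^{-k}\})\le6\cdot2^{-k}$. These events, for $n\le k\le N$, cover $(S_0\cap S_0')\setminus G_n$. Hence
\[
P(S_0\cap S_0')\le P(D_n\ge4^{-n})+12\cdot2^{-n}.
\]
Letting $N\to\infty$ gives $P(S_0)\le12\cdot2^{-n}$ for every $n$.
\end{proof}

Alternating random shears go back to Pierrehumbert~\cite{pi}, and negative moments of the separation are a standard tool for them; see \cite{bcg}. Hess-Childs and Rowan~\cite{hr} use random fields on many scales to disprove pathwise uniqueness for rough drifts. The resampling of the initial noise is in the spirit of Tsirelson's cosiness; see \cite{es}. It lets us exclude all adapted solutions without any uniqueness in law.

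The tolerances $\eps_n$ leave room for further copies of the construction on a dense family of time intervals.

\begin{theorem}\label{thm:nowhere}
Let the filtration be Brownian, let $d\ge2$ and let $\rho$ be a modulus that violates \eqref{osg}. There is a vector field $b$ on $\reals^d$ with modulus $\rho$, divergence-free in the sense of distributions, with the following property. For every interval $I\subset\reals_+$ and every continuous adapted $(X_t)_{t\in I}$, there is almost surely no nondegenerate subinterval of $I$ on which $\dot X_t=b_t(X_t)$.
\end{theorem}

\begin{proof}
It suffices to treat $d=2$. Enumerate the nonempty open subintervals of $\reals_+$ with rational endpoints as $O_1,O_2,\dots$. Starting from $b^0=0$, we construct divergence-free vector fields $b^j$ and times $s_j$ such that $b^j$ is smooth on compact intervals that avoid $s_1,\dots,s_j$.

Given $b^{j-1}$, choose a nondegenerate interval $J_j=[s_j,s_j']\subset O_j$ that avoids $s_1,\dots,s_{j-1}$. The flow $\Phi^j$ of $b^{j-1}$ on $J_j$, started from the identity at $s_j$, is adapted and preserves area. The spatial derivatives of the flow and of its inverse are uniformly bounded at each order. Shortening $J_j$, we may assume that $|J_j|\le1$ and
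\[
|D\Phi^j_t|\le2,\qquad|(D\Phi^j_t)^{-1}|\le2,\qquad|D^2\Phi^j_t|\le1.
\]
Let $c^j$, $t^j_n$ and $\eps^j_n$ be given by Lemma~\ref{lem:block} for $J_j$ and an $\eps$ to be chosen. Define
\[
\tilde c^j_t:=(D\Phi^j_t\,c^j_t)\circ(\Phi^j_t)^{-1}
\]
on $J_j$ and $\tilde c^j:=0$ elsewhere. This field is divergence-free and bounded by $2\eps$, and for $r=|x-y|$,
\[
|\tilde c^j_t(x)-\tilde c^j_t(y)|\le2\eps\rho(2r)+4\eps\min\{r,1\}\le4\eps\big(1+1/\rho(1)\big)\rho(r).
\]
The interval $J_j$ meets only finitely many of the intervals $[t^k_{n+1},t^k_n]$ with $k<j$. We can thus choose $\eps$ so that $\tilde c^j$ has modulus $2^{-j}\rho$, is bounded by $2^{-j}$, and is bounded by $2^{-j-1}\eps^k_n$ for each of these pairs $(k,n)$. Set $b^j:=b^{j-1}+\tilde c^j$.

The $b^j$ converge uniformly to a divergence-free vector field $b$ with modulus $\rho$. Let $J_k\subset I$, and consider the continuous adapted process $Z_t:=(\Phi^k_t)^{-1}(X_t)$ on $J_k$. On the event that $\dot X_t=b_t(X_t)$ throughout $J_k$, the chain rule gives
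\[
\dot Z_t=c^k_t(Z_t)+\big(D\Phi^k_t(Z_t)\big)^{-1}\sum_{j>k}\tilde c^j_t(X_t).
\]
The last term is bounded by $\eps^k_n$ on $[t^k_{n+1},t^k_n]$, so the event is null by Lemma~\ref{lem:block}. Every nondegenerate subinterval of $I$ contains some $J_k$, which completes the proof.
\end{proof}

For this field, no sequence of adapted approximate solutions, such as Euler polygons with vanishing mesh, converges uniformly in probability on any nondegenerate interval. Deterministic fields for which {\em uniqueness} fails everywhere are due to Lavrentieff and Hartman; see \cite[Section~II.5]{ha}.

\section{Stopping games}

We close by applying Theorem~\ref{thm:main} to optimal stopping. Fix a finite horizon $T$, and let $\C$ be the set of adapted right-continuous nondecreasing processes on $[0,T]$ with values in $[0,1]$, extended by zero to negative times. These are the randomized stopping times of \cite{bc,pp}.

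Consider $d$ populations of unit mass, and let $x^k_t$ be the fraction of population $k$ that has stopped by time $t$, so that $x\in\C^d$. A member of population $k$ who stops at time $t$ receives
\[
R^k_t:=\int_0^tf^k_s(x_s)ds-x^k_t,
\]
which is the accrued interest less a penalty for the withdrawals made so far. One who never stops receives zero. The interest rate $f$ is a vector field on $\reals^d$. We call it {\em admissible} if its components take values in $[0,\kappa]$ for some constant $\kappa<1/T$. A process $x\in\C^d$ is an {\em equilibrium} if, with the rewards determined by $x$, each $x^k$ solves the relaxed optimal stopping problem
\begin{equation}\label{ros}\tag{ROS}
\text{maximize}\quad E\int_{[0,T]}R^k\,dz\quad\text{over}\quad z\in\C.
\end{equation}

\begin{lemma}\label{lem:game}
If $f$ is admissible, the equilibria are exactly the adapted solutions of $\dot x_t=f_t(x_t)$, $x_0=0$ on $[0,T]$.
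\end{lemma}

\begin{proof}
An adapted solution belongs to $\C^d$ and makes all rewards vanish, so it is an equilibrium. Conversely, let $x$ be an equilibrium and put $y_t:=\int_0^tf^k_s(x_s)ds$. The measure $dx^k$ is almost surely carried by $\{R^k\ge0\}$, since otherwise its restriction to this set would do better in \eqref{ros}. As $y$ is nondecreasing,
\[
x^k_t=dx^k(\{s\le t\mid x^k_s\le y_s\})\le dx^k(\{s\mid x^k_s\le y_t\})\le y_t.
\]
Thus $R^k\ge0$ and $x^k_T\le\kappa T<1$. It is then feasible to add the mass $1-\kappa T$ to $dx^k$ at any fixed time $t$, so optimality gives $ER^k_t\le0$. By right-continuity, $R^k=0$.
\end{proof}

Together with Theorem~\ref{thm:main}, this gives the following.

\begin{theorem}\label{thm:game}
Assume that $L^1(P)$ is separable, and let $\rho$ be a modulus. The game with $d$ populations has an equilibrium for every $T$ and every admissible $f$ with modulus $\rho$ if and only if $d=1$, $\rho$ satisfies \eqref{osg}, or there are no active stopping times.
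\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:exist} and Lemma~\ref{lem:game}. If the three conditions fail, take $b$ and $T$ from Theorem~\ref{thm:main}. Let $K:=\sup|b|$ and $q:=(K,\dots,K)$, and choose $\lambda\in(0,1]$ with $2\lambda KT<1$. The field
\[
f_t(x):=\lambda\big[b_t(x/\lambda-tq)+q\big]
\]
is admissible, and it has modulus $\rho$ because $\lambda\rho(r/\lambda)\le\rho(r)$. By Lemma~\ref{lem:game}, an equilibrium $x$ would give the adapted solution $X_t=x_t/\lambda-tq$ of \eqref{ode} on $[0,T]$.
\end{proof}

For mean field games of timing, Carmona, Delarue and Lacker~\cite{cdl} obtain equilibria on the given space under a complementarity condition, and weak equilibria under continuity assumptions. In the games above, continuity suffices when the data are deterministic or when there is a single population. With two populations and a common Brownian noise, it does not, although $\C^d$ is convex and weakly compact \cite[Lemma~2]{pp}.

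\end{document}
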